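\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\stmt}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\prf}[1]{\medskip\noindent{\bf Proof of #1.}}

\title{Edge Marginals of Bi-directed Trees:\\ NEXP-Completeness and a Limit on Sparse Parameterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cumulative distribution networks and their mixed extensions use one free factor per clique, at the price of constraints that the graph does not imply. One might hope to keep this economy and still reach every set of clique marginals that the graph allows. We show that this is impossible already for bi-directed trees, with unbounded degree and polynomially many states per variable. On such trees it is NEXP-complete to decide, to inverse-polynomial accuracy, whether given edge tables come from a Markov distribution. It follows, with no complexity assumption, that an algorithm which checks parameters and computes their edge marginals cannot reach all such tables to that accuracy in time $2^{cn}$ for any $c<1/2$, where $n$ is the number of variables. The same holds for binary variables on chordal graphs of logarithmic tree-width. In contrast, polynomially many free parameters suffice for the edge marginals that arise from latent variables on the edges of a tree.
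\end{abstract}

\section{Contribution}

An undirected or rooted directed tree is specified by one probability table per edge. Any tables that agree on shared vertices will do \cite{vorobev}. The parameters are few, their validity is easy to check, and every possible set of edge marginals is reached.

Bi-directed graphs, and the acyclic directed mixed graphs (ADMGs) that contain them, have no comparable parameterization. The complete one of Drton and Richardson \cite{dr} can have exponentially many parameters and constraints on a tree. Silva, Blundell and Teh \cite{sbt} avoid this with mixed cumulative distribution networks (MCDNs), which extend the cumulative distribution networks (CDNs) of \cite{hf}. Their parameters are attached to cliques and are variation independent, but they describe only part of the model.

How much of the rest could a better construction recover? No family with few parameters can be expected to contain every joint distribution. A modest goal is to match the \emph{edge marginals} of every Markov distribution. Counting dimensions gives no obstruction to this, because there are only polynomially many numbers to match.

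We prove that even this goal is out of reach.
\begin{itemize}
\item Deciding whether edge tables are compatible with a bi-directed tree is NEXP-complete at inverse-polynomial accuracy. The hard trees have three internal vertices and polynomially many states per variable (Theorem 1).
\item No parameterization reaches all compatible tables to that accuracy while checking its parameters and computing their edge marginals in time $2^{cn}$, $c<1/2$. This is unconditional. The complete parameterization does it in time $2^{O(n)}$ on the same trees (Theorem 2).
\item Unless $\mathrm{EXP}=\mathrm{NEXP}$, polynomially many real parameters do not suffice for any rational family that can be constructed in exponential time (Theorem 3). They do suffice for the edge marginals of latent variable models on trees, which include those of CDNs (Proposition 5).
\end{itemize}
A bi-directed tree is an ADMG with a single barren district, and tree-structured districts are used in the experiments of \cite{sbt}. The lower bounds therefore apply to replacements for MCDNs, whether or not they are built from distribution functions.

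The closest earlier results we know of are two \#P-hardness theorems. Gopalan, Nisan and Roughgarden \cite{gnr} prove one for the polytope of Chow parameters, which in our terms is exact compatibility on a binary star. We follow them in using hardness to rule out a convenient description of a set of marginals. Harvey, Srivastava and Vondr\'ak \cite{hsv} prove one for Shearer's region, which concerns binary tables forbidding two adjacent ones on general graphs. Both use exponentially fine accuracy, and neither yields an unconditional lower bound. Higher complexity is known for richer inputs, such as arbitrary lists of conditional independencies \cite{makowski} or formulas with summation operators \cite{blaser}. In statistics, compatibility of marginals has been studied through variation independence of particular parameterizations \cite{br,er}.

Section 2 gives the definitions. Section 3 builds the hard edge tables, and Section 4 derives the bounds on parameterizations. Section 5 concludes. The proofs are in Appendix A, and Appendix B treats binary variables.

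\section{Bi-directed Trees and Edge Marginals}

A distribution is \emph{Markov} with respect to a bi-directed graph if, in every induced subgraph, the connected components are mutually independent. This is equivalent to the global Markov property \cite{richardson}.

Our trees come with a finite state space, of size at least two, at each vertex. We write $n$ for the number of vertices, $L$ for the total number of cells in the two-way tables of the edges, and $D$ for the number of joint states. Thus $2^n\le D\le 2^L$.

An \emph{edge system} $\mu$ is a list of probability tables $\mu_e$, one per edge. It is \emph{locally consistent} if the tables agree on shared vertices. It is \emph{compatible} if it is the list of edge marginals of a Markov distribution. The distance between two systems is $\max_e\TV(\mu_e,\mu'_e)$, where $\TV$ denotes total variation distance.

In the \emph{compatibility problem} we are given a tree, a rational edge system $\mu$ written out in full, and an integer $1/\varepsilon$ in unary. We must accept if $\mu$ is compatible, and reject if no compatible system is within $\varepsilon$ of $\mu$.

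\stmt{Theorem 1}{The compatibility problem is NEXP-complete. It remains hard when the tree has three internal vertices, $L$ and $1/\varepsilon$ are polynomial in $n$, and $\mu$ is strictly positive and locally consistent.}

Three internal vertices are needed unless $\mathrm{EXP}=\mathrm{NEXP}$. With two or fewer, every induced subgraph has at most one component that is not a single leaf. Since $\mu$ fixes the leaf marginals, compatibility is then a linear program of exponential size.

\section{A Tree with Hard Edge Marginals}

We make two vertices act as the provers of a two-prover proof system \cite{bfl}, with their leaves as the questions. There are two obstacles. Provers must be asked correlated questions, but the leaves of a bi-directed tree are independent. Their answers must also be compared, but the joint law of two non-adjacent vertices is not among the data. Sections 3.1 and 3.2 deal with these in turn, and Section 3.3 assembles the reduction.

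The tree is
\[
\begin{array}{ccccccccc}
 &&&& J &&&&\\
 &&&& \updownarrow &&&&\\
 Q&\leftrightarrow&B&\leftrightarrow&A&\leftrightarrow&B'&\leftrightarrow&Q'.
\end{array}
\]
Here $Q=(Z_1,\dots,Z_m,S_1,S_2)$ stands for $m+2$ separate leaves attached to $B$. It takes values $q=(z,s_1,s_2)$ in $\mathcal Q=\{0,1\}^m\times\mathbb Z_3^2$. The group $Q'$ is a copy attached to $B'$, and the leaf $J$ takes values in $\{0,\dots,\tau\}$. Thus $n=2m+8$.

\subsection{Correlating the leaves}

A \emph{coupling} is a law $\gamma$ on $\mathcal Q^2$ whose two marginals are uniform. Given a distribution $P$ on the tree, define $P_\gamma$ as follows. Draw $(Q,Q')$ from $\gamma$, draw $J$ uniformly and independently, and draw $(B,A,B')$ from $P(\cdot\mid Q,Q',J)$.

\stmt{Proposition 1}{Let $P$ be Markov, with every leaf marginal positive and within $\varepsilon$ of uniform. Then
\[
P(B,B'\mid Q,Q',J)=P(B\mid Q)\,P(B'\mid Q').
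\]
For every coupling $\gamma$, the edge marginals of $P_\gamma$ are within $(m+3)\varepsilon$ of those of $P$. Under $P_\gamma$ and given $J$, the variable $A$ is independent of $Q$, and also of $Q'$.}

The law $P_\gamma$ need not be Markov. However, an inequality implied by the edge tables must hold for it, up to a small error, for every $\gamma$. This is the familiar no-signalling argument, and it lets us analyze the provers as if their questions were correlated.

\subsection{Enforcing a single test}

Fix $d$ \emph{fields}, each with a finite set of values. A \emph{literal} is a field together with one of its values. Let $\Lambda$ be the set of literals and $N=|\Lambda|$. A vector $x\in[0,1]^\Lambda$ is \emph{normalized} if it sums to one over each field. A \emph{record} gives a value to every field, and we identify it with a normalized $0/1$ vector.

A \emph{test} is a set $\Omega\subseteq\Lambda^2$. Its \emph{score} is
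\[
\sigma(x,y)=\sum_{(\ell,\ell')\in\Omega}x_\ell\, y_{\ell'},
\]
and a pair passes the test if its score is at least one.

The variables $B$ and $B'$ take values in $\{0,1\}\cup\Lambda$. Writing $e_b$ for the unit vector of state $b$, put
\[
\eta=\frac1{8N},\qquad \pi=\frac{e_0+e_1}{2},\qquad
\beta(x)=\pi+\eta\sum_{\ell\in\Lambda}x_\ell(e_\ell-e_0).
\]
A prover holding the record $x$ answers according to $\beta(x)$. That is, it reveals each field with probability $\eta$, and otherwise says $0$ or $1$.

Define a $0/1$ matrix $M$ on pairs of states. Set $M(0,b)=M(b,0)=0$ for all $b$ and $M(1,b)=M(b,1)=1$ for $b\ne0$, and let $M$ be the indicator of $\Omega$ on $\Lambda^2$. For normalized $x$ and $y$,
\begin{equation}\label{eq:M}
\langle M,\beta(x)\otimes\beta(y)\rangle=\tfrac14+d\eta+\eta^2\sigma(x,y).
\end{equation}
The next result cuts $\beta(x)\otimes\beta(y)$ into pieces, which will be the states of $A$. Its parts (a) and (b) will give the Markov property when the test is passed. Part (c) lets the tables of the two edges $B\leftrightarrow A\leftrightarrow B'$ force the score up to one.

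\stmt{Proposition 2}{From a test $\Omega$ one can compute, in time polynomial in $N$, matrices $K_a(x,y)$ with polynomial entries and vectors $\varphi_a,\psi_a$ with entries in $[-1,1]$, indexed by at most $2N^2+5$ labels $a$, with the following properties.
\begin{enumerate}
\item[(a)] $\sum_aK_a(x,y)=\beta(x)\otimes\beta(y)$. The row sums of $K_a$ are an affine function $r_a(x)$ of $x$ alone. Its column sums are an affine function $c_a(y)$ of $y$ alone.
\item[(b)] For $x,y\in[0,1]^\Lambda$ we have $r_a(x)\ge0$ and $c_a(y)\ge0$. If also $\sigma(x,y)\ge1$, then $K_a(x,y)\ge0$.
\item[(c)] $\varphi_a(b)+\psi_a(b')\le M(b,b')$ for all $a,b,b'$. For all normalized $x,y$,
\[
\sum_a\big(\langle\varphi_a,r_a(x)\rangle+\langle\psi_a,c_a(y)\rangle\big)=\tfrac14+d\eta+\eta^2 .
\]
\end{enumerate}}

The vectors $\varphi_a,\psi_a$ act as the dual potentials of a transportation problem. Three-way tables with fixed margins are known to encode linear programs \cite{do}. Here we need in addition that each margin depends on one prover only.

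\subsection{The general case: reduction from NEXP}

From now on there are two kinds of fields. The \emph{index fields} $1,\dots,m$ take values in $\{0,1\}\times\mathbb Z_3^2$. Index field $i$ of a record is \emph{correct for} $q=(z,s_1,s_2)$ if it equals $(z_i,s_1,s_2)$. The remaining fields are \emph{color fields}, with values in $\mathbb Z_3$.

\stmt{Proposition 3}{Let $\mathcal L\in\mathrm{NTIME}(2^\nu)$. From an input $w$ of length $\nu$ one can compute in polynomial time a number $m$ with $\nu\le m\le\nu+O(\log\nu)$, a set of $d$ fields as above, and tests with scores $\sigma_1,\dots,\sigma_\tau$, such that the following hold with $\delta=1/(50\tau d^3)$.
\begin{enumerate}
\item[(a)] If $w\in\mathcal L$, there are records $F(q)$, $q\in\mathcal Q$, with correct index fields and with $\sigma_j(F(q),F(q'))\ge1$ for all $j,q,q'$. Each color field of $F(q)$ equals $s_1+s_2$ plus a function of $z$.
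\item[(b)] Let $U(q),U'(q)$, $q\in\mathcal Q$, be independent random records. Suppose that, for uniform $Q$, each index field of $U(Q)$ and of $U'(Q)$ is incorrect with probability at most $\delta$. Suppose also that $\E\,\sigma_j(U(Q),U'(Q'))\ge1-\delta$ for every $j$ and every coupling of $(Q,Q')$. Then $w\in\mathcal L$.
\end{enumerate}}

In (b), the questions are drawn independently of the records.

We need one more decomposition, which will make each prover reveal each field with the right probability. Divide the states of $B$ into $d+2$ \emph{classes}: $\{0\}$, $\{1\}$, and the literals of each field. For normalized $x$, the mass $\lambda_k$ of class $k$ under $\beta(x)$ does not depend on $x$. For each pair of classes put
\[
K^0_{(k,k')}(x,y)=\beta(x)|_k\otimes\beta(y)|_{k'},
\]
where $|_k$ sets the entries outside class $k$ to zero. On normalized vectors, its row sums are $r^0_{(k,k')}(x)=\lambda_{k'}\beta(x)|_k$ and its column sums are $c^0_{(k,k')}(y)=\lambda_k\beta(y)|_{k'}$. For $j\ge1$, let $K^j_a,r^j_a,c^j_a$ come from Proposition 2 applied to test $j$. The states of $A$ are the pairs $(j,a)$ with $0\le j\le\tau$ and $a$ a label for $j$.

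Let $x^\circ(q)$ be the normalized vector whose index fields are correct for $q$ and whose color literals all equal $1/3$. Let $\bar x=\E\,x^\circ(Q)$ for uniform $Q$. Define an edge system by
\begin{equation}\label{eq:mu}
\begin{array}{rcl}
\mu(B=b,\ Q_i=c)&=&\E\big[\beta(x^\circ(Q))_b\,\mathbf 1\{Q_i=c\}\big],\\[3pt]
\mu(A=(j,a),\ B=b)&=&r^j_a(\bar x)_b/(\tau+1),\\[3pt]
\mu(A=(j,a),\ B'=b')&=&c^j_a(\bar x)_{b'}/(\tau+1).
\end{array}
\end{equation}
Here $Q_i$ is any leaf of $B$, and the leaves of $B'$ get the same tables. The last two lines give $A$ the same marginal, namely the total mass of $K^j_a(\bar x,\bar x)$ divided by $\tau+1$. On the edge $A\leftrightarrow J$, give $A$ this marginal and let $J$ equal its first coordinate.

By Proposition 2(a,b), these are locally consistent probability tables. All leaves are uniform under $\mu$, and $\mu$ can be computed in polynomial time.

\stmt{Proposition 4}{Let $\varepsilon=\delta\eta^2/(8(\tau+1)n)$. If $w\in\mathcal L$, then $\mu$ is compatible. If some compatible system is within $\varepsilon$ of $\mu$, then $w\in\mathcal L$.}

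For these trees $n=2\nu+O(\log\nu)$, both $L$ and $1/\varepsilon$ are polynomial in $n$, and $D=2^n\,\mathrm{poly}(n)$.

\section{Consequences for Parameterizations}

We use a broad definition, so that the lower bound covers constructions not yet proposed. A \emph{parameterization} is a deterministic algorithm that receives a tree, an accuracy $\varepsilon$ and a bit string $\theta$. It either rejects $\theta$ or outputs an edge system within $\varepsilon$ of a compatible one. Its \emph{cost} is its largest running time over $\theta$, on a multitape Turing machine. It is \emph{edge-complete} if every compatible system is within $\varepsilon$ of some output.

The definition does not ask for variation independence, a tractable likelihood, or any way of finding $\theta$. Discrete CDNs on trees form a parameterization of polynomial cost. For them, $\theta$ lists the factors, and an edge marginal is obtained by setting all other arguments of the joint distribution function to their largest values and taking differences.

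\stmt{Theorem 2}{For no constants $c<1/2$ and $k$ is there an edge-complete parameterization of cost $O(2^{cn}(L/\varepsilon)^k)$. This holds even on the trees of Section 3, with $L$ and $1/\varepsilon$ polynomial in $n$. On all trees there is an edge-complete parameterization of cost polynomial in $D$ and $\log(1/\varepsilon)$, which on the trees of Section 3 is $2^{O(n)}$.}

The upper bound is the M\"obius parameterization \cite{dr,drton} with rounded parameters. In the worst case, then, reaching the edge marginals costs as much as reaching the whole model, up to a constant factor in the exponent.

Theorem 2 leaves room for a family with few parameters whose marginals are expensive to compute, or whose parameters need very high precision. A \emph{rational family} assigns to each tree a list of $D$ ratios of integer polynomials in $p$ real parameters, one for each joint state. We require that the polynomials have degree at most $2^{\mathrm{poly}(L)}$ and can be written down in time $2^{\mathrm{poly}(L)}$. The \emph{members} of the family are those of its values that are Markov distributions.

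\stmt{Theorem 3}{Unless $\mathrm{EXP}=\mathrm{NEXP}$, there is no rational family with $p\le\mathrm{poly}(L)$ such that, on every tree, the edge marginals of its members are dense among the compatible systems.}

Some limit on computation is needed in results of this kind. Without one, $O(L\log(L/\varepsilon))$ bits could simply index an $\varepsilon$-net of the compatible systems.

CDNs can nevertheless be extended a good way. In a \emph{latent edge model}, the edges carry independent variables $Y_e$ with arbitrary state spaces. Given these, each observed $X_v$ is drawn independently from a law that depends on the incident $Y_e$. Such a model is Markov. Every CDN on a tree is of this form: draw a vector from each factor, and let $X_v$ be the largest value proposed for it. Consider the special case in which $Y_e\in\{0,\dots,L\}$ and
\begin{equation}\label{eq:softmax}
P(Y_e=y)\propto\theta_e(y),\qquad P(X_v=x\mid Y)\propto\prod_{e\ni v}\theta_{v,e}(x,Y_e).
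\end{equation}

\stmt{Proposition 5}{Equation (\ref{eq:softmax}) defines a rational family with $O(L^2)$ parameters, and every positive choice of parameters gives a Markov distribution. The resulting edge marginals are dense among those of all latent edge models on the tree.}

The proof combines Carath\'eodory's theorem with logistic regression, much as feasible marginals are realized by weight maximization in mechanism design \cite{cdw}. So a polynomial number of variation independent parameters can cover all edge marginals produced by latent variables on the edges. Theorem 3 concerns the further step to the full Markov model.

\section{Conclusion}

The constraints that MCDNs add to a mixed graph model cannot all be removed by a better choice of factors. Every parameterization of polynomial cost misses the edge marginals of some Markov distribution on a tree, and misses them by an inverse-polynomial amount.

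These are worst-case bounds, and several cases remain open. Our trees have two vertices of large degree and four with many states. We do not know the complexity of compatibility for chains, for trees with a bounded number of states, or at constant accuracy. The best constant in the exponent of Theorem 2 is also unknown.

\subsubsection*{APPENDIX A -- PROOFS}

\prf{Proposition 1} The leaves are independent and have full support, so all the conditional laws are defined. Deleting $A$ leaves the components $(Q,B)$, $(Q',B')$ and $J$. This gives the product formula.

Deleting $B'$ shows that $P(B,A\mid Q,Q',J)=P(B,A\mid Q,J)$. Hence $P$ and $P_\gamma$ produce $(B,A)$ from $(Q,J)$ by the same kernel. The law of $(Q,J)$ is uniform under $P_\gamma$. Under $P$ it is a product of $m+3$ laws, each within $\varepsilon$ of uniform. So the two laws of $(Q,J,B,A)$ are within $(m+3)\varepsilon$. The same holds for $(Q',J,B',A)$, and every edge lies in one of these two sets.

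Finally, deleting both $B$ and $B'$ gives $P(A\mid Q,Q',J)=P(A\mid J)$, which implies the last claim. $\Box$

\prf{Proposition 2} Write $\Delta=e_1-e_0$. For a pair $(\ell,\ell')$, let $\omega=M(\ell,\ell')\in\{0,1\}$, which we also read as a state. Take one matrix $K_{\ell\ell'}$ for each pair in $\Lambda^2$, one matrix $K'_{\ell\ell'}$ for each pair in $\Omega$, and one matrix $K_*$:
\begin{align*}
K_{\ell\ell'}&=\eta^2\big(x_\ell e_\ell+(1-x_\ell)e_\omega\big)\otimes\big(y_{\ell'}e_{\ell'}+(1-y_{\ell'})e_0\big),\\
K'_{\ell\ell'}&=\eta^2\big[(e_0+e_1)\otimes\big(y_{\ell'}e_{\ell'}+(2-y_{\ell'})e_1\big)+x_\ell y_{\ell'}\,\Delta\otimes(e_{\ell'}-e_1)\big],\\
K_*&=\eta^2\big[N^2(e_0\otimes e_1+e_1\otimes e_0)+(\sigma(x,y)-1)\,\Delta\otimes\Delta\big].
\end{align*}
The terms containing $\Delta$ have zero row and column sums. So the margins of these matrices have the form required in (a), and they are nonnegative on $[0,1]^\Lambda$. The first two kinds are entrywise nonnegative there. Since $\sigma\le N^2$, so is $K_*$ when $\sigma\ge1$.

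\smallskip\noindent{\it The remainder.} Subtract all these matrices from $\beta(x)\otimes\beta(y)$. The coefficient of $\eta^2x_\ell y_{\ell'}$ in the difference is
\[
(e_\ell-e_0)\otimes(e_{\ell'}-e_0)-(e_\ell-e_\omega)\otimes(e_{\ell'}-e_0)-\omega\Delta\otimes(e_{\ell'}-e_1)-\omega\Delta\otimes\Delta .
\]
This vanishes, because $e_\omega-e_0=\omega\Delta$. The difference is therefore $W+\sum_\ell x_\ell G_\ell+\sum_{\ell'}y_{\ell'}H_{\ell'}$, where
\begin{align*}
G_\ell&=\eta(e_\ell-e_0)\otimes\pi-\eta^2\sum_{\ell'}(e_\ell-e_\omega)\otimes e_0,\\
H_{\ell'}&=\eta\,\pi\otimes(e_{\ell'}-e_0)-\eta^2\sum_\ell\big[e_\omega\otimes(e_{\ell'}-e_0)+\omega(e_0+e_1)\otimes(e_{\ell'}-e_1)\big],\\
W&=\pi\otimes\pi-\eta^2\Big[\sum_{\ell,\ell'}e_\omega\otimes e_0+2|\Omega|(e_0+e_1)\otimes e_1\\
&\hspace{3.2cm}+N^2(e_0\otimes e_1+e_1\otimes e_0)-\Delta\otimes\Delta\Big].
\end{align*}
Put $G(x)=W/2+\sum_\ell x_\ell G_\ell$ and $H(y)=W/2+\sum_{\ell'}y_{\ell'}H_{\ell'}$. The matrix $G(x)$ is supported on columns $0$ and $1$, and its column sums are constant. The matrix $H(y)$ is supported on rows $0$ and $1$, and its row sums are constant. Take the two columns of $G(x)$ and the two rows of $H(y)$, padded with zeros, as four more matrices $K_a$. This proves (a).

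For (b) it remains to check that $G(x)$ and $H(y)$ are nonnegative. Outside the block $\{0,1\}^2$, the matrix $W$ vanishes, and each nonzero entry of $G_\ell$ or $H_{\ell'}$ is at least $\eta/2-2N\eta^2>0$. Inside the block, the entries of $G_\ell$ and $H_{\ell'}$ are at least $-\eta/2$, and those of $W$ are at least $1/4-4N^2\eta^2=3/16$. So the entries of $G(x)$ and $H(y)$ there are at least $3/32-N\eta/2=1/32$.

\smallskip\noindent{\it The potentials.} Each $K_a$ is supported on a fixed rectangle. Except for $K_*$, the matrix $M$ depends on only one coordinate in that rectangle:
\begin{itemize}
\item for $K_{\ell\ell'}$ the rectangle is $\{\ell,\omega\}\times\{\ell',0\}$, where $M(b,b')=\omega\mathbf 1\{b'=\ell'\}$;
\item for $K'_{\ell\ell'}$ it is $\{0,1\}\times\{\ell',1\}$, where $M(b,b')=\mathbf 1\{b=1\}$;
\item for the last four matrices it is a single row or column.
\end{itemize}
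On the two sides of the rectangle, let one of $\varphi_a,\psi_a$ be this function and let the other be zero. For $K_*$, let both be zero on $\{0,1\}$. Set all remaining entries of $\varphi_a$ and $\psi_a$ to $-1$. Then $\varphi_a(b)+\psi_a(b')\le M(b,b')$ everywhere.

The quantity $\langle\varphi_a,r_a(x)\rangle+\langle\psi_a,c_a(y)\rangle$ equals $\langle M,K_a\rangle$ for $a\ne*$, and equals zero for $a=*$. Since $\langle M,K_*\rangle=\eta^2(\sigma-1)$, its sum over $a$ is $\langle M,\beta(x)\otimes\beta(y)\rangle-\eta^2(\sigma-1)$. Now (\ref{eq:M}) gives (c). $\Box$

\medskip
The next proof uses two published results.

\stmt{Short probabilistically checkable proofs \cite{bghsv,bv}}{Let $\mathcal L\in\mathrm{NTIME}(2^\nu)$. From $w$ of length $\nu$ one can compute in polynomial time circuits $\mathrm{Query}_1,\dots,\mathrm{Query}_t:\{0,1\}^r\to\{0,1\}^r$ and $\mathrm{Post}:\{0,1\}^t\to\{0,1\}$, with $r\le\nu+O(\log\nu)$, as follows. Say that $\rho\in\{0,1\}^r$ accepts $\Pi:\{0,1\}^r\to\{0,1\}$ if
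\[
\mathrm{Post}\big(\Pi(\mathrm{Query}_1(\rho)),\dots,\Pi(\mathrm{Query}_t(\rho))\big)=1 .
\]
If $w\in\mathcal L$, some $\Pi$ is accepted by all $\rho$. Otherwise, every $\Pi$ is accepted by at most half of the $\rho$.}

By padding we may assume that $r\ge\nu$ and that $t$ is a power of two. The second result is the standard reduction from circuits, through 3SAT, to graph coloring.

\stmt{Circuits as colorings \cite{gjs}}{From a Boolean circuit one can compute in polynomial time a graph with vertices $p_0,p_1,p_2$, one vertex for each input bit, and auxiliary vertices, with the following property. An assignment of colors in $\mathbb Z_3$ to the input vertices extends to a proper coloring with $p_c\mapsto c$ if and only if it is a $0/1$ vector accepted by the circuit.}

\prf{Proposition 3} Put $m=r+\log_2t$ and read $z\in\{0,1\}^m$ as a pair $(\rho,h)$ with $1\le h\le t$. The \emph{address} of $z$ is $\mathrm{Query}_h(\rho)$. Consider the circuit whose inputs are $z$, address bits $\kappa\in\{0,1\}^r$, answer bits $\alpha_1,\dots,\alpha_t$ and a value bit $\alpha_0$. It accepts if
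\[
\kappa=\mathrm{Query}_h(\rho),\qquad \alpha_0=\alpha_h,\qquad \mathrm{Post}(\alpha_1,\dots,\alpha_t)=1 .
\]
Let $\Gamma$ be its coloring graph, and take one color field for each vertex of $\Gamma$. Write $s=s_1+s_2$. A record is \emph{valid for} $q=(z,s_1,s_2)$ if subtracting $s$ from its color fields gives a proper coloring with $p_c\mapsto c$ whose first $m$ inputs are $z$.

\smallskip\noindent{\it The tests.} A test is specified by a set $I$ of \emph{key} fields and a relation $R$ between a field $i$ of the first record and a field $i'$ of the second. We require $i\notin I$ if $i=i'$. Its set $\Omega$ consists of the pairs of distinct literals of each key field, and of the pairs of literals allowed by $R$. These collections are disjoint, so for records $u,u'$,
\begin{equation}\label{eq:score}
\sigma(u,u')=\#\{f\in I:u_f\ne u'_f\}+\mathbf 1\{(u_i,u'_{i'})\in R\}.
\end{equation}
Thus the test asks that $R$ hold whenever the keys agree. There are three groups of tests.
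\begin{enumerate}
\item[(T1)] The key consists of all index fields. There is one test for each of the following relations: $u_f=u'_f$, for each color field $f$; $u_f\ne u'_g$, for each edge $fg$ of $\Gamma$; $u'_{p_c}=c+s$, for each $c$, with $s$ read from $u_1$; and $u'_f=z_i+s$, for each $i\le m$, where $f$ is the input vertex of $z_i$ and $z_i,s$ are read from $u_i$.
\item[(T2)] The key consists of the index fields belonging to $\rho$. For each answer field $f$ there is a test with relation $u_f=u'_f$.
\item[(T3)] The key consists of $p_0$ and the address fields. The relation is equality of the value fields.
\end{enumerate}
Note that $m\le d$, $t\le d$ and $t\le\tau$.

\smallskip\noindent{\it Part (a).} Let $\Pi$ be accepted by all $\rho$. For $z=(\rho,h)$, let $\kappa$ be its address, let $\alpha_k=\Pi(\mathrm{Query}_k(\rho))$ for $1\le k\le t$, and let $\alpha_0=\Pi(\kappa)$. The circuit accepts these inputs. Fix a coloring that extends them, add $s$ to all colors, and attach the correct index fields. This defines $F(q)$.

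If two such records agree on the key of (T1), they are the same valid record. If they agree on the key of (T2), they have the same $\rho$ and $s$. If they agree on the key of (T3), they have the same $s$ and the same address. In each case the relation holds.

\smallskip\noindent{\it Part (b).} By (\ref{eq:score}), for every test and every coupling,
\begin{equation}\label{eq:fail}
\Pr(\text{the relation fails})\le\delta+\E\,\#\{f\in I:U_f(Q)\ne U'_f(Q')\}.
\end{equation}
We use three couplings. In each, $Q$ is uniform and $Q'$ has the same $s_1,s_2$.

For (T1) take $z'=z$. For (T2) keep $\rho$ and draw a fresh $h'$. In both cases the keys can differ only through incorrect index fields. So each relation fails with probability at most $\delta+2m\delta\le3d\delta$.

If the index fields of $U(Q)$ are correct and all relations of (T1) hold, then $U(Q)$ and $U'(Q)$ are both valid for $Q$. Hence each of them is invalid with probability at most $m\delta+3\tau d\delta\le4\tau d\delta$.

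For (T3) draw $z'$ uniformly among the strings with the same address as $z$. Then $z'$ is uniform. The keys agree whenever both records are valid. By (\ref{eq:fail}), the value fields differ with probability at most $\delta+d\cdot8\tau d\delta\le9\tau d^2\delta$.

Now draw $s_1,s_2$ uniformly. For each $\kappa$ that occurs as an address, draw $z_\kappa$ uniformly among the strings with that address. Let $\Pi(\kappa)$ be the value field of $U'(z_\kappa,s_1,s_2)$ minus $s$. Put $\Pi(\kappa)=0$ where this is undefined or is not a bit.

Independently draw $\rho$ and $h'$, and write $u^h=U((\rho,h),s_1,s_2)$. Call $h$ \emph{bad} if one of the following happens:
\begin{itemize}
\item $u^h$ is invalid;
\item $u^h$ differs from $U'((\rho,h'),s_1,s_2)$ in an answer field;
\item $u^h$ differs from $U'(z_\kappa,s_1,s_2)$ in the value field, where $\kappa=\mathrm{Query}_h(\rho)$.
\end{itemize}
For uniform $h$, the last two comparisons follow the couplings for (T2) and (T3). So a uniform $h$ is bad with probability at most $4\tau d\delta+3td\delta+9\tau d^2\delta\le16\tau d^2\delta$. The probability that some $h$ is bad is at most $t$ times this, which is at most $16\tau d^3\delta<1/2$.

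Suppose no $h$ is bad. Then all the $u^h$ are valid and carry the same answers $\alpha_1,\dots,\alpha_t$. These satisfy Post, and $\Pi(\mathrm{Query}_h(\rho))=\alpha_h$ for every $h$. So $\rho$ accepts $\Pi$. Since $\Pi$ is independent of $\rho$, some fixed $\Pi$ is accepted by more than half of the $\rho$. Hence $w\in\mathcal L$. $\Box$

\prf{Proposition 4} Suppose $w\in\mathcal L$, and take $F$ from Proposition 3(a). Let the leaves be independent and uniform, and set
\[
P\big(B=b,\ A=(j,a),\ B'=b'\mid Q=q,\ Q'=q',\ J=j\big)=K^j_a(F(q),F(q'))_{bb'} .
\]
By Proposition 2 this is a distribution. Summing over $a$ shows that $(Q,B)$, $(Q',B')$ and $J$ are independent. Summing over $b'$ shows that $Q'$ is independent of $(Q,B,A,J)$. Symmetrically, $Q$ is independent of $(Q',B',A,J)$.

These facts give the Markov property. An induced subgraph without $A$ meets each of the three independent groups in a connected set or in a set of leaves. In an induced subgraph with $A$, every component not containing $A$ is a leaf whose neighbor $B$ or $B'$ is absent. The last two independencies cover this case.

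For uniform $Q$, the sum $S_1+S_2$ is uniform given $Z$ and either one of $S_1,S_2$. So each color field of $F(Q)$ is uniform given any single leaf. Thus $F(Q)$ and $x^\circ(Q)$ have the same conditional mean given any single leaf. The functions $\beta,r^j_a,c^j_a$ are affine, so the edge marginals of $P$ are exactly $\mu$.

\smallskip
Conversely, let $P$ be Markov with edge marginals within $\varepsilon$ of $\mu$. Since $\varepsilon<\min(1/3,1/(\tau+1))$, Proposition 1 applies. Fix a coupling $\gamma$. The edge marginals of $P_\gamma$ are within $(m+4)\varepsilon=n\varepsilon/2$ of $\mu$. In particular, $J$ differs from the first coordinate of $A$ with probability at most $n\varepsilon/2$.

So the law of $(J,A,B)$ under $P_\gamma$ is within $n\varepsilon$ of the law that $\mu$ determines for this triple. As $J$ is uniform under both, the two conditional laws of $(A,B)$ given any $J=j$ are within
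\[
\xi=(\tau+1)n\varepsilon=\delta\eta^2/8 .
\]
The same holds for $(A,B')$.

\smallskip\noindent{\it Extracting records.} Condition on $J=0$. Let $C=k$ if $A=(0,(k,k'))$, and let $C$ be a fixed class otherwise. Under $\mu$, the variable $C$ has law $\lambda$ and equals the class of $B$. Under $P_\gamma$, its law is therefore within $\xi$ of $\lambda$, and it differs from the class of $B$ with probability at most $\xi$. It is also independent of $Q$, by Proposition 1. So the law of the class of $B$ given $Q$ is within $2\xi$ of $\lambda$, on average over uniform $Q$.

Let $x(q)$ be the normalized vector that lists, for each field, the law of $B$ given $Q=q$ and given that $B$ is a literal of that field. Choose this law arbitrarily if the condition has probability zero. Then $P(B\mid q)$ and $\beta(x(q))$ differ only in their class probabilities, so
\begin{equation}\label{eq:close}
\E\,\TV\big(P(B\mid Q),\,\beta(x(Q))\big)\le2\xi .
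\end{equation}
Define $y(q')$ from $B'$ in the same way. Neither $x$ nor $y$ depends on $\gamma$. Draw independent random records $U(q)$ and $U'(q)$ with means $x(q)$ and $y(q)$. We check the two hypotheses of Proposition 3(b).

\smallskip\noindent{\it Index fields.} Consider the event that $B$ is a literal of index field $i$ that is incorrect for $Q$. It is a union of three events, each involving $B$ and one leaf, and each null under $\mu$. So it has probability at most $3\xi$ under $P_\gamma$. By (\ref{eq:close}), $\eta\Pr(U_i(Q)\text{ is incorrect})\le5\xi$. Hence $U_i(Q)$ is incorrect with probability at most $\delta$. The same holds for $U'$.

\smallskip\noindent{\it Scores.} Condition $P_\gamma$ on $J=j\ge1$. Take $M,\varphi,\psi$ for test $j$, and put $\varphi_A=\psi_A=0$ when the first coordinate of $A$ is not $j$. Proposition 2(c), applied at $x=y=\bar x$, gives
\[
\E\,M(B,B')\ \ge\ \E\,\varphi_A(B)+\E\,\psi_A(B')\ \ge\ \tfrac14+d\eta+\eta^2-4\xi .
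\]
On the other hand, the product formula of Proposition 1, with (\ref{eq:close}) and (\ref{eq:M}), gives
\[
\E\,M(B,B')\ \le\ \tfrac14+d\eta+\eta^2\,\E\,\sigma_j(x(Q),y(Q'))+4\xi .
\]
The score is bilinear and the records are independent, so
\[
\E\,\sigma_j(U(Q),U'(Q'))=\E\,\sigma_j(x(Q),y(Q'))\ge1-8\xi/\eta^2=1-\delta .
\]
This holds for every $j$ and $\gamma$. By Proposition 3(b), $w\in\mathcal L$. $\Box$

\prf{Theorem 2} Suppose such a parameterization exists, and choose $c'$ with $\max(0,2c)<c'<1$. By the nondeterministic time hierarchy theorem \cite{sfm}, some language $\mathcal L$ lies in $\mathrm{NTIME}(2^\nu)$ but not in $\mathrm{NTIME}(2^{c'\nu})$.

Given $w$, build the tree, $\mu$ and $\varepsilon$ of Proposition 4. Guess $\theta$, run the parameterization at accuracy $\varepsilon/2$, and accept if it outputs a system within $\varepsilon/2$ of $\mu$. If $w\in\mathcal L$, edge-completeness provides an accepted guess. If some guess is accepted, then a compatible system is within $\varepsilon$ of $\mu$, so $w\in\mathcal L$. Since $n=2\nu+O(\log\nu)$, the running time is $O(2^{c'\nu})$. This is a contradiction.

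For the upper bound, fix a reference state at each vertex. The $D$ functions $\mathbf 1\{X_S=x_S\}$, where $S$ is a vertex set and $x_S$ avoids the reference states, form a basis of the functions of the joint state. Each cell indicator is a combination of them with coefficients $0$ and $\pm1$.

Let $\theta$ list the expectations of these functions for nonempty connected $S$, as numbers in $[0,1]$ of a fixed binary precision. Define the other expectations by multiplying over components. This determines a signed measure of total mass one. Reject if it has a negative cell. Otherwise it is a Markov distribution, since the required factorizations hold on a basis, and we output its edge marginals.

To prove edge-completeness, start from any Markov distribution. Replace each variable, independently with probability $\zeta=\varepsilon/4$, by a uniform one. The result is Markov, its edge marginals have moved by at most $\varepsilon/2$, and each cell has mass at least $\zeta^n/D$. Round its parameters to within $\zeta^n/(nD^2)$. Each basis expectation moves by at most $\zeta^n/D^2$, and each cell by at most $\zeta^n/D$. So the rounded parameters are accepted, and the total error is at most $\varepsilon$. The precision is $O(n\log(4/\varepsilon)+\log D)$ bits, which gives the stated cost. $\Box$

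\prf{Theorem 1} For membership in NEXP, guess and check $\theta$ as above, using the M\"obius parameterization. For hardness, apply Proposition 4 to a NEXP-complete language in $\mathrm{NTIME}(2^\nu)$, which exists by padding.

To make the tables positive, apply to each of them the uniform noise of rate $\varepsilon/4$ from the preceding proof. This preserves local consistency and compatibility, and moves $\mu$ by at most $\varepsilon/2$. The new system is then a correct instance at accuracy $\varepsilon/2$. $\Box$

\prf{Theorem 3} We use the following bound \cite{renegar}. Solvability over the reals of $k$ polynomial equations and inequalities in $p$ unknowns, of degree at most $g$ and with $b$-bit integer coefficients, can be decided in time $\mathrm{poly}(b)(kg)^{O(p)}$.

Suppose the family exists. Given an instance of the compatibility problem, we ask for parameters at which the denominators are nonzero, the table is a Markov distribution, and its edge marginals are within $\varepsilon$ of $\mu$. The last condition is one linear inequality for each set of cells of an edge table. After clearing denominators, $k$, $g$ and $b$ are at most $2^{\mathrm{poly}(L)}$ times a polynomial in the input length. Since $p\le\mathrm{poly}(L)$, the system can be written down and decided in exponential time.

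By density, it is solvable when $\mu$ is compatible. It is not solvable when no compatible system is within $\varepsilon$ of $\mu$. Theorem 1 then gives $\mathrm{EXP}=\mathrm{NEXP}$. $\Box$

\prf{Proposition 5} There are $O(L^2)$ parameters. Each cell probability is a sum of $(L+1)^{n-1}$ explicit rational functions, so this is a rational family. Non-adjacent vertex sets depend on disjoint sets of latent variables, which gives the Markov property.

Take any latent edge model and fix an edge $e$. The list of all edge marginals is the average, over $Y_e$, of a bounded vector in $\mathbb R^L$. By Carath\'eodory's theorem, the law of $Y_e$ can be replaced by a law on at most $L+1$ points without changing this list. Do so for each edge in turn. By splitting points, we may assume that each $Y_e$ has exactly $L+1$ states of positive probability. After an arbitrarily small change, all the conditional laws of the $X_v$ are positive too.

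For each $v$, maximize the expected conditional log-likelihood of the logistic model in (\ref{eq:softmax}). The maximum is attained, because the joint law of $X_v$ and its incident latent variables is strictly positive. The score equations say that the fitted model reproduces the law of $(X_v,Y_e)$ for every $e\ni v$. The two endpoints of $e$ are independent given $Y_e$, so these laws determine the edge marginals. $\Box$

\subsubsection*{APPENDIX B -- BINARY CASE: GRAPHS OF LOGARITHMIC TREE-WIDTH}

The definitions of Sections 2 and 4 extend to chordal bi-directed graphs, with one table for each maximal clique in place of each edge.

\stmt{Proposition 6}{For $n$ binary variables on chordal bi-directed graphs with cliques of size $O(\log n)$, compatibility of locally consistent clique tables is NEXP-hard at inverse-polynomial accuracy. The lower bound of Theorem 2 holds for parameterizations that reach all compatible clique tables on these graphs.}

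\noindent{\bf Proof.} In the tree of Section 3, replace each vertex with $k$ states by a clique of $\lceil\log_2k\rceil$ bits. Join two such blocks completely when their vertices were adjacent. The result is chordal. Its maximal cliques correspond to the edges of the tree and have size $O(\log\nu)$, and it has $2\nu+O(\log\nu)$ vertices. Encode the states injectively as bit strings, and carry $\mu$ over to the cliques.

Disjoint sets of bits with no edge between them come from disjoint sets of tree vertices with no edge between them. So encoding a Markov distribution on the tree gives a Markov distribution on the new graph.

Conversely, take a Markov distribution on the new graph and decode each block, sending unused strings to a fixed state. This gives a Markov distribution on the tree, and it does not increase the distance to the prescribed tables. Hence Proposition 4 holds for the binary instance with the same $\varepsilon$. The hardness and lower bound arguments of Theorems 1 and 2 then apply unchanged. $\Box$

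\medskip
On these graphs a binary CDN still has polynomially many parameters, so they lie in the range where the construction of \cite{sbt} is economical.

\end{document}
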